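\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\xstar{x^{\star}}
\def\fstar{f^{\star}}

\title{A Short Convergence Proof for a Non-Monotone\\ Frank-Wolfe Algorithm in Mean-Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Buchheim, De Santis, Rinaldi and Trieu for their non-monotone Frank-Wolfe algorithm with away-steps. The proof follows a single subsequence, chosen so that the objective value at the \emph{next} iterate tends to the upper limit of all objective values. This choice removes the backward induction on which the usual analysis of max-type line searches rests. It also allows the memory of the line search to be unbounded. Two conditions on the line search parameters are implicit in the original proof, and we show by examples that the theorem fails without either of them.
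\end{abstract}

\section{Introduction}

We study mean-risk problems over the simplex,
\begin{equation}\label{prob}
\begin{array}{ll}
\min & f(x)=h\big(\sqrt{x^\top Qx}\big)-\mu^\top x\\[1ex]
\textnormal{s.t.} & x\in S=\{x\in\R^n:\ \mathbf 1^\top x\le 1,\ x\ge 0\}.
\end{array}
\end{equation}
The vector $\mu$ contains expected returns, $Q$ is a positive definite covariance matrix, and the risk-weighting function $h:\R_+\to\R$ is convex, differentiable and non-decreasing. Such problems arise as continuous relaxations in the branch-and-bound method of Buchheim, De Santis, Rinaldi and Trieu~\cite{BDRT} for portfolio optimization. They are solved there by an algorithm called \texttt{NM-MFW}, which combines the Frank-Wolfe method~\cite{FW} with away-steps~\cite{GM} and a non-monotone line search~\cite{GLL,GS}. The main theorem~\cite[Theorem~1]{BDRT} says that \texttt{NM-MFW} either reaches an optimal solution or generates an infinite sequence all of whose limit points are optimal. The gradient is not assumed to be Lipschitz continuous.

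The difficulty is that a trial point is compared with the largest of several recent objective values, so these values need not decrease. The standard remedy, due to Grippo, Lampariello and Lucidi~\cite{GLL}, is to show first that they converge nevertheless. One starts at the iterates attaining the maxima and moves backwards through the memory by induction. This is the route taken in~\cite{BDRT}, and it is still used in recent work; see e.g.~\cite{CDLR,KM} and~\cite[Lemma~3.7]{LMS}. Shorter Frank-Wolfe proofs are known for other stepsize rules, namely the monotone Armijo rule~\cite[Section~2.2]{Ber} and the rule that replaces the maximum by an average~\cite{Yag}. For these rules, convergence of the objective values is almost immediate.

\subsection{Our contribution}

We show that convergence of the objective values need not be established beforehand. Let $F=\limsup_k f(x^k)$ and take a subsequence along which $f(x^{k+1})\to F$. Along it, the argument for the \emph{monotone} Armijo rule applies and shows that $F$ is the optimal value. Since no iterate has a smaller value than that, the theorem follows.

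The proof in~\cite{BDRT} passes through a Lipschitz estimate for $f$, convergence of the reference values, the backward induction, a telescoping sum, and two separate subsequence arguments. We use one subsequence argument and none of the other steps. Convergence of the objective values and of the Frank-Wolfe gaps, which are preparatory lemmas in~\cite{BDRT}, come out as consequences. The shortcut relies on convexity, so it does not replace the induction for non-convex problems.

Several ingredients are known. Passing to the limit in the last rejected trial step is the classical Armijo argument~\cite{Ber}, also used in~\cite{BDRT,Yag}. Examining the step that leads to a maximal value is the base case of the induction in~\cite{GLL}, and it underlies the blockwise estimates of Dai~\cite{Dai}. The closest work we know is that of Hager, Phan and Zhang~\cite[Theorem~3.2]{HPZ}, who combine this step with convexity to obtain a rate for a proximal gradient method. They assume a Lipschitz gradient, solve a recursion for block maxima, and take convergence of the objective values from an earlier analysis.

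We also make explicit two conditions on the line search that the proof in~\cite{BDRT} uses but its parameter ranges do not impose. We show that neither can be omitted.

\subsection{Organization of the paper}

Section~\ref{sec:alg} recalls the algorithm and states the convergence result. Section~\ref{sec:ex} presents the examples concerning the two conditions, and Section~\ref{sec:concl} concludes. The proofs of the theorem and of the examples are in the Appendix.

\section{The non-monotone Frank-Wolfe method with away-steps}\label{sec:alg}

Let $\xstar$ be an optimal solution of Problem~\eqref{prob} and let $\fstar=f(\xstar)$. As in~\cite{BDRT}, the method is run only when the origin is not optimal, and it starts at a point $x^0\in S$ with $f(x^0)<f(0)$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Algorithm \texttt{NM-MFW}}~\cite{BDRT}. For $k=0,1,\dots$:
\begin{enumerate}
\item Select $d^k$ as in Section~\ref{sec:dir} and put $g^k=-\nabla f(x^k)^\top d^k$.
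\item Stop if $g^k=0$.
\item Select $\alpha^k$ as in Section~\ref{sec:step} and move to $x^{k+1}=x^k+\alpha^kd^k$.
\end{enumerate}}}
\end{center}

We need only the following facts about the objective function.

\begin{lemma}\label{lem:f}
The function $f$ is convex and continuous on $\R^n$, and continuously differentiable on $\R^n\setminus\{0\}$.
\end{lemma}
\begin{proof}
The map $x\mapsto\sqrt{x^\top Qx}$ is a norm and is smooth outside the origin. Composing it with the convex non-decreasing function $h$ preserves convexity. Finally, $h'$ is monotone and has the intermediate value property, so it is continuous.
\end{proof}

\subsection{Choice of the direction}\label{sec:dir}

Let $u^k$ minimize $\nabla f(x^k)^\top x$ over $S$, and let $v^k$ maximize it over $\{x\in S: x_i=0\text{ if }x^k_i=0\}$. The toward-step and away-step directions are $d^k_{TS}=u^k-x^k$ and $d^k_{AS}=x^k-v^k$. Put $\alpha_{AS}=\sup\{\alpha\ge0: x^k+\alpha d^k_{AS}\in S\}$, and let $\beta\in(0,1)$ be a fixed threshold. If
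\[
\nabla f(x^k)^\top d^k_{AS}\le\nabla f(x^k)^\top d^k_{TS}\quad\text{and}\quad\alpha_{AS}>\beta,
\]
the algorithm takes $d^k=d^k_{AS}$ and $\alpha^k_{\max}=\alpha_{AS}$. Otherwise it takes $d^k=d^k_{TS}$ and $\alpha^k_{\max}=1$.

In both cases $\|d^k\|\le\operatorname{diam}S\le\sqrt2$ and $\alpha^k_{\max}>\beta$. The choice of $u^k$ and convexity give the usual Frank-Wolfe gap inequality
\begin{equation}\label{gap}
g^k\ \ge\ \nabla f(x^k)^\top(x^k-u^k)\ \ge\ \nabla f(x^k)^\top(x^k-\xstar)\ \ge\ f(x^k)-\fstar\ \ge\ 0 .
\end{equation}

\subsection{Choice of the stepsize}\label{sec:step}

The parameters are $\delta\in(0,1)$, $\gamma_1\in(0,\frac12)$, $\gamma_2\ge0$ and an integer $p\ge1$. The reference value is
\[
\bar f^k=\max\{f(x^j):\ \max\{0,k-p\}\le j\le k\}.
\]
Given an initial stepsize $s^k\in(0,\alpha^k_{\max}]$, the line search returns as $\alpha^k$ the first number $t$ among $s^k,\delta s^k,\delta^2s^k,\dots$ that satisfies
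\begin{equation}\label{accept}
f(x^k+td^k)+\gamma_1tg^k+\gamma_2t^2\|d^k\|^2\le\bar f^k .
\end{equation}
Since $\bar f^k\ge f(x^k)$, every rejected $t$ satisfies
\begin{equation}\label{reject}
\frac{f(x^k+td^k)-f(x^k)}{t}>-\gamma_1g^k-\gamma_2t\|d^k\|^2 .
\end{equation}

\begin{proposition}\label{prop:def}
Every line search terminates, and all iterates satisfy $x^k\in S$ and $f(x^k)\le f(x^0)<f(0)$.
\end{proposition}
\begin{proof}
Suppose that $x^0,\dots,x^k$ have these properties. Then $x^k\ne0$, so $\nabla f(x^k)$ exists. If the algorithm does not stop, then $g^k>0$. If all trials were rejected, letting $t\to0$ in~\eqref{reject} would give $-g^k\ge-\gamma_1g^k$, which is false. The new point is feasible because $\alpha^k\le\alpha^k_{\max}$, and $f(x^{k+1})\le\bar f^k\le f(x^0)$ by~\eqref{accept}.
\end{proof}

\subsection{Convergence analysis}

The two conditions mentioned in the introduction are
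\[
\textnormal{(A)}\quad \inf_k s^k>0,\qquad\qquad\textnormal{(B)}\quad\gamma_2>0 .
\]
Both are used in~\cite{BDRT}. The proof of Lemma~4 there treats every stepsize below $\alpha^k_{\max}$ as the result of backtracking, which presupposes $s^k=\alpha^k_{\max}$. Condition~(A) covers this choice, as well as $s^k=\min\{1,\alpha^k_{\max}\}$. The proof of Lemma~3 there cancels the factor $\gamma_2$, which requires~(B).

\begin{theorem}\label{thm}
Assume \textnormal{(A)} and \textnormal{(B)}. Then \texttt{NM-MFW} either stops at an optimal solution of Problem~\eqref{prob} or generates an infinite sequence with $f(x^k)\to\fstar$. In the latter case, every limit point of $\{x^k\}$ is optimal.
\end{theorem}

The proof, given in the Appendix, uses~(B) only in its last paragraph. It therefore also shows that, under~(A) alone, an infinite run has at least one optimal limit point. Moreover, the length of the memory plays no role. The proof holds verbatim for $\bar f^k=\max_{m_k\le j\le k}f(x^j)$, where $m_k\in\{0,\dots,k\}$ is any sequence tending to infinity.

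\subsection{Convergence of the lower bounds}

By~\eqref{gap}, the number $f(x^k)-g^k$ is a lower bound on $\fstar$. It is used in~\cite{BDRT} to prune nodes of the branch-and-bound tree. These bounds are asymptotically exact.

\begin{corollary}\label{cor}
Assume \textnormal{(A)} and \textnormal{(B)}. If the algorithm does not stop, then $g^k\to0$ and $f(x^k)-g^k\to\fstar$.
\end{corollary}

\section{The role of the line search parameters}\label{sec:ex}

A single strongly convex quadratic instance shows that both conditions are needed. Let
\begin{equation}\label{inst}
n=2,\qquad Q=I,\qquad h(t)=t^2,\qquad\mu=(\tfrac73,3)^\top .
\end{equation}
With $\xstar=(\frac13,\frac23)^\top$ we have
\begin{equation}\label{phi}
\varphi(x):=f(x)-f(\xstar)=\|x-\xstar\|^2+\tfrac53(1-x_1-x_2),
\end{equation}
so $\xstar$ is the unique optimal solution. In particular, $y=(\frac23,\frac13)^\top$ is not optimal.

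\begin{proposition}\label{prop:ex}
Consider the instance~\eqref{inst} with $\delta=\frac12$ and any $\beta\in(0,1)$, $\gamma_1\in(0,\frac12)$, $p\ge1$.
\begin{itemize}
\item[(a)] For every $\gamma_2>0$, there are a starting point and initial stepsizes $s^k\in(0,\alpha^k_{\max}]$ for which \texttt{NM-MFW} does not stop and has no optimal limit point.
\item[(b)] For $\gamma_2=0$ and $s^k=\alpha^k_{\max}$, there is a starting point for which $x^{2j}\to y$ and $x^{2j+1}\to\xstar$.
\end{itemize}
\end{proposition}

Part~(b) explains the quadratic term in~\eqref{accept}. Near a solution, $g^k$ may be small while $d^k$ remains long. Without that term, a long step can then take the objective value almost back to the reference value.

\section{Conclusions}\label{sec:concl}

We proved convergence of \texttt{NM-MFW} by applying the monotone Armijo argument to one subsequence, consisting of the predecessors of the asymptotically worst iterates. The proof needs neither a Lipschitz gradient nor a bound on the memory. The examples show that, for all limit points to be optimal, an implementation should keep $\gamma_2$ positive and the initial stepsizes bounded away from zero.

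\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm}]
If the algorithm stops at $x^k$, then $g^k=0$ and $x^k$ is optimal by~\eqref{gap}. Otherwise, let $F=\limsup_k f(x^k)\in[\fstar,f(x^0)]$. Each $\bar f^k$ equals some $f(x^j)$ with $j\ge k-p$, so $\limsup_k\bar f^k\le F$. Since $\{x^k\}$ and $\{d^k\}$ are bounded, there is an infinite index set $K$ along which
\begin{equation}\label{K}
f(x^{k+1})\to F,\qquad x^k\to\bar x\in S,\qquad d^k\to\bar d .
\end{equation}
Limits below are taken along $K$. As $f(\bar x)\le f(x^0)<f(0)$, we have $\bar x\ne0$. Thus $\nabla f$ is continuous near $\bar x$, and $g^k\to\bar g:=-\nabla f(\bar x)^\top\bar d\ge0$. By~\eqref{accept},
\begin{equation}\label{key}
\gamma_1\alpha^kg^k+\gamma_2\|x^{k+1}-x^k\|^2\le\bar f^k-f(x^{k+1}).
\end{equation}
The right-hand side has upper limit at most $F-F=0$. Both terms on the left are non-negative, so both tend to zero.

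Suppose that $\bar g>0$. Then $\alpha^k\to0$. By~(A), for large $k\in K$ we have $\alpha^k<s^k$, so the trial $t^k=\alpha^k/\delta$ was rejected. Also $x^k+t^kd^k\to\bar x$. For large $k\in K$, convexity and~\eqref{reject} give
\[
\nabla f(x^k+t^kd^k)^\top d^k\ \ge\ \frac{f(x^k+t^kd^k)-f(x^k)}{t^k}\ >\ -\gamma_1g^k-\gamma_2t^k\|d^k\|^2 .
\]
In the limit $-\bar g\ge-\gamma_1\bar g$, contradicting $\gamma_1<1$. Hence $\bar g=0$, and~\eqref{gap} yields $f(\bar x)=\fstar$.

By~(B) and~\eqref{key}, also $x^{k+1}\to\bar x$, so $F=f(\bar x)=\fstar$. As $f(x^k)\ge\fstar$ for all $k$, the whole sequence $\{f(x^k)\}$ converges to $\fstar$. Every limit point of $\{x^k\}$ lies in $S$ and is therefore optimal, by continuity of $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm}, $f(x^{k+1})\to F=\fstar$ along the whole sequence. Hence every infinite index set contains an infinite set $K$ satisfying~\eqref{K}. The preceding proof shows that $g^k\to0$ along any such $K$, so $g^k\to0$.
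\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Let $e_1,e_2$ be the unit vectors. From~\eqref{phi} we get $\varphi(0)=\frac{20}9$, $\varphi(e_1)=\frac89$, $\varphi(e_2)=\frac29$ and
\[
\varphi(y-\eps e_1)=\tfrac29+\eps+\eps^2,\qquad\varphi(\xstar-\eps e_1)=\tfrac53\eps+\eps^2 .
\]

(a) Take $x^0=y$, which satisfies $f(x^0)<f(0)$, and $s^k=\min\{\alpha^k_{\max},2^{-k-3}\}$. The steps have total length at most $\sqrt2/4$, whereas $\|y-\xstar\|=\sqrt2/3$. The iterates thus stay bounded away from $\xstar$, and by~\eqref{gap} the algorithm does not stop.

(b) Let $\eps_0=\min\{\beta/2,\gamma_1/10\}$, $\eps_k=2^{-k}\eps_0$ and $x^0=y-\eps_0e_1$. Then $f(x^0)<f(0)$. Put $\bar\varphi^k=\bar f^k-\fstar$. The test~\eqref{accept} reads $\varphi(x^k+td^k)+\gamma_1tg^k\le\bar\varphi^k$, and Proposition~\ref{prop:def} gives
\[
\bar\varphi^k\le\varphi(x^0)<\tfrac29+\tfrac{\gamma_1}{2}.
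\]
We show by induction that
\[
x^k=y-\eps_ke_1\quad(k\text{ even}),\qquad x^k=\xstar-\eps_ke_1\quad(k\text{ odd}).
\]
Assume this up to index $k$ and write $\eps=\eps_k<\frac1{20}$. Both entries of $\nabla f(x^k)=2x^k-\mu$ are negative, so $v^k=0$ and $\alpha_{AS}=\eps/(1-\eps)\le\beta$. The algorithm therefore takes a toward-step, with $s^k=1$.

If $k$ is even, then $\nabla f(x^k)=(-1-2\eps,-\frac73)^\top$. Hence $u^k=e_2$ and $g^k=\frac89-\frac\eps3+2\eps^2\in(\frac12,\frac89)$. The trial $t=1$ is rejected, since $\varphi(e_2)+\gamma_1g^k>\frac29+\frac{\gamma_1}2$. The trial $t=\frac12$ leads to $\xstar-\frac\eps2e_1$. It is accepted, since
\[
\varphi(\xstar-\tfrac\eps2e_1)+\tfrac{\gamma_1}2g^k<\tfrac56\eps+\tfrac14\eps^2+\tfrac29<\varphi(x^k)\le\bar\varphi^k .
\]

If $k$ is odd, then $\nabla f(x^k)=(-\frac53-2\eps,-\frac53)^\top$. Hence $u^k=e_1$ and $g^k=3\eps+2\eps^2>0$. The trial $t=1$ is rejected, since $\varphi(e_1)=\frac89>\bar\varphi^k$. The trial $t=\frac12$ leads to $y-\frac\eps2e_1$. It is accepted, since $p\ge1$ and
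\[
\varphi(y-\tfrac\eps2e_1)+\tfrac{\gamma_1}2g^k<\tfrac29+\tfrac54\eps+\tfrac34\eps^2<\tfrac29+2\eps+4\eps^2=\varphi(x^{k-1})\le\bar\varphi^k .
\]
This completes the induction, and (b) follows from $\eps_k\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ber} D.~P. Bertsekas. \emph{Nonlinear Programming}. 2nd edition, Athena Scientific, 1999.

\bibitem{BDRT} C.~Buchheim, M.~De Santis, F.~Rinaldi and L.~Trieu. A Frank-Wolfe based branch-and-bound algorithm for mean-risk optimization. arXiv:1507.05914, 2015.

\bibitem{CDLR} A.~Cristofari, M.~De Santis, S.~Lucidi and F.~Rinaldi. Minimization over the $\ell_1$-ball using an active-set non-monotone projected gradient. arXiv:2108.00237, 2021.

\bibitem{Dai} Y.-H. Dai. On the nonmonotone line search. \emph{J. Optim. Theory Appl.}, 112:315--330, 2002.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

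\bibitem{GLL} L.~Grippo, F.~Lampariello and S.~Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23:707--716, 1986.

\bibitem{GS} L.~Grippo and M.~Sciandrone. Nonmonotone globalization techniques for the Barzilai-Borwein gradient method. \emph{Comput. Optim. Appl.}, 23:143--169, 2002.

\bibitem{GM} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Program.}, 35:110--119, 1986.

\bibitem{HPZ} W.~W. Hager, D.~T. Phan and H.~Zhang. Gradient-based methods for sparse recovery. arXiv:0912.1660, 2009.

\bibitem{KM} C.~Kanzow and P.~Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. \emph{J. Optim. Theory Appl.}, 195:624--646, 2022.

\bibitem{LMS} P.~Liu, B.~Mordukhovich and H.~Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

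\bibitem{Yag} S.~Yagishita. Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions. arXiv:2505.01092, 2025.

\end{thebibliography}

\end{document}
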